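# On the Worst-Case L₁ Risk of Frequency Polygons and the Leading Constant in Ornstein's Mixed Derivative Problem

Claude

*Autonomous unpublished manuscript*

### Abstract

Hjort (1986) showed that the linear blend frequency polygon improves on Scott's bivariate polygon in the constant of the integrated mean squared error. We determine how much larger the advantage is in $L_1$. The risk is maximized over smooth periodic densities whose pure second derivatives have $L_1$ norm at most $L$, and the polygons have nonnegative weights that reproduce linear functions. In two dimensions, with the best binwidths, the linear blend has risk of order $n^{-1/3}$. Every other such polygon has risk of order $\{\log n/(n\log\log n)\}^{1/3}$. The exact leading constant is found in both cases. In $d$ dimensions we find the exact order, which is governed by a fractional vertex cover number.

The main step is to show that the best constant in $\|g_{12}\|_1\le K_N(\|g_{11}\|_1+\|g_{22}\|_1)$, for bivariate trigonometric polynomials of degree $N$, satisfies $K_N\sim 2\log N/\log\log N$. The published bounds were of orders $(\log N)^{1/2}$ and $\log N$.

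*Key words and phrases:* frequency polygons, linear blend, integrated absolute bias, mixed derivatives, Ornstein's non-inequality, exact constants.

## 1. Introduction.

A multivariate frequency polygon is a weighted mean of neighbouring histogram heights. Scott (1985) interpolated linearly over triangles. Hjort (1986) used product weights, the *linear blend*, and obtained a smaller integrated mean squared error. (Scott (1992) also credits this estimator to Terrell.) Hjort further bounded the leading term of its integrated absolute bias by $\frac18\sum h_i^2\int|f_{ii}|$, where subscripts denote partial derivatives. He proposed an index of difficulty made up of $\int f^{1/2}$ and the integrals $\int|f_{ii}|$.

No mixed derivative occurs in that bound, whereas other bivariate weights put $f_{12}$ into the bias. In $L_2$ this can only affect constants, since $\int f_{12}^2=\int f_{11}f_{22}$. In $L_1$, Ornstein (1962) showed that $f_{11}$ and $f_{22}$ do not control $f_{12}$. Hjort's comparison may therefore be improvable from a constant to a rate. The purpose of this paper is to find exactly how far.

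A quantitative form of Ornstein's theorem is needed. Kazaniecki and Wojciechowski (2024) proved that the constant $K_N$ of the abstract lies between multiples of $(\log N)^{1/2}$ and $\log N$, and conjectured that the right exponent is one. Theorem 1 gives $K_N\sim2\Lambda(N)$, where
$$\Lambda(N)=\log N/\log\log N .$$

Several ideas in the proof come from earlier work. Our example alternates oscillations in two diagonal directions, as do the Riesz products of Kazaniecki and Wojciechowski, and one step is akin to an inequality of Latała (2014). For related constructions by laminates and martingales see Conti, Faraco and Maggi (2005) and Cassese (2025). The upper bound uses the principle that a vector field which loses little $L_1$ norm under smoothing has nearly constant direction locally; see Ayoush, Stolyarov and Wojciechowski (2021) and Stolyarov (2022). Two further devices make the constants meet. One is an exact multiplier identity. The other is to let the oscillations follow the current Hessian, so that errors add in mean square.

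Section 2 treats bias and mean absolute deviation for general weights. Section 3 gives the exact bivariate risk, Section 4 the order in $d$ dimensions, and Section 5 some comments. The two main estimates are proved in the Appendix.

We work on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $d\ge2$, which removes boundary effects. Write $\|\cdot\|$ for the $L_1$ norm. For fixed $L>0$, let $\mathcal F$ be the class of $C^\infty$ densities with $\|f_{ii}\|\le L$ for $i=1,\dots,d$. Hjort's index is bounded on this class.

Let $\hat f_0$ be the histogram of $n$ independent observations from $f$. Its binwidths $h_i$ are reciprocals of integers $\ge2$, and its cell centres are $x_k=kh$, with products taken coordinatewise. Put $A=h_1\cdots h_d$ and $h^*=\max h_i$. The polygon is
$$\hat f(x_k+uh)=\sum_{j\in\{0,1\}^d}c_j(u)\hat f_0(x_{k+j}),\qquad u\in[0,1)^d. \tag{1.1}$$
By a *rule* we mean a fixed set of measurable weights with
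$$c_j(u)\ge0,\qquad \sum_jc_j(u)=1,\qquad \sum_jj_ic_j(u)=u_i\quad(i=1,\dots,d). \tag{1.2}$$
The last condition removes the first order bias. Rules that agree almost everywhere are identified. The linear blend is $c_j(u)=\prod_iu_i^{j_i}(1-u_i)^{1-j_i}$. We study
$$r_n(h)=\sup_{f\in\mathcal F}E\|\hat f-f\|,\qquad \mathcal R_n=\inf_h r_n(h).$$

The expected distance lies between $\mathrm{IAB}=\|E\hat f-f\|$ and Hjort's criterion IMAD + IAB, where $\mathrm{IMAD}=E\|\hat f-E\hat f\|$. In Sections 2–4, constants $C$ and those implied by $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $d$, $L$ and the rule.

## 2. Frequency Polygons with General Weights.

### 2.1. Bias.

Let $\bar f_k$ be the mean of $f$ over histogram cell $k$. Let $D_i$ be the forward difference with step $h_i$ in coordinate $i$. For $S\subset\{1,\dots,d\}$, write $D_S$, $j_S$ and $u_S$ for the products over $i\in S$, and put
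$$\gamma_S(u)=\sum_jj_Sc_j(u)-u_S .$$
Then $|\gamma_S|\le1$, and $\gamma_S=0$ when $|S|\le1$. For the linear blend every $\gamma_S$ vanishes. Since $\bar f_{k+j}=\sum_Sj_S\overline{(D_Sf)}_k$, at $x=x_k+uh$ we have
$$\mathrm{bias}(x)=\mathrm{bias}_{\rm LB}(x)+\sum_{|S|\ge2}\gamma_S(u)\overline{(D_Sf)}_k , \tag{2.1}$$
where LB refers to the linear blend.

Hjort's bound for the first term holds without any remainder:
$$\|\mathrm{bias}_{\rm LB}\|\le\tfrac18\sum_ih_i^2\|f_{ii}\|. \tag{2.2}$$
Indeed, the mean of the linear blend is $T_1\cdots T_df$, where $T_i$ takes bin averages in coordinate $i$ and interpolates them linearly. Each $T_i$ is an $L_1$ contraction, so by telescoping it suffices to treat one variable. There $T$ is a local average that reproduces linear functions. Hence $Tf-f=\int f''(t)k_t\,dt$, where $k_t=T(\cdot-t)_+-(\cdot-t)_+$ is nonnegative by Jensen's inequality. Scale so that $h=1$ and $|t|\le\frac12$. Averaging contributes $\frac12(\frac12-|t|)^2$ to $\int k_t$, and interpolation contributes $\frac12|t|(1-|t|)$. The sum is $\frac18$, which proves (2.2).

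The terms with $|S|\ge3$ are of no larger order. Let $\tilde H_t$ be the heat semigroup generated by $\tilde\Delta=\sum h_i^2\partial_i^2$. Then $D_Sf=-\int_0^\infty D_S\tilde H_t\tilde\Delta f\,dt$, and $D_S\tilde H_t$ has $L_1$ operator norm at most $\min(2,t^{-1/2})^{|S|}$. Thus
$$\|D_Sf\|\lesssim\sum_ih_i^2\|f_{ii}\|,\qquad |S|\ge3. \tag{2.3}$$

The term of (2.1) with $S=\{i,l\}$ has norm exactly $\Gamma_{il}W_{il}(f)$, where
$$\Gamma_{il}=\int|\gamma_{il}(u)|\,du,\qquad W_{il}(f)=A\sum_k\big|\overline{(D_iD_lf)}_k\big|\le\|D_iD_lf\|. \tag{2.4}$$

### 2.2. Mean absolute deviation.

Put $V=\int\{\sum_jc_j(u)^2\}^{1/2}du$. The variable $nA\hat f(x)$ is a sum of $n$ independent copies of a variable $Z\in[0,1]$ with variance
$$\sigma^2=A\sum_jc_j(u)^2\bar f_{k+j}-A^2\{E\hat f(x)\}^2 .$$
Let $S_n$ be the centred sum. By Devroye and Györfi (1985, Lemma 8, p. 90), there is a universal constant $B$ such that
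$$\big|E|S_n|-(2n\sigma^2/\pi)^{1/2}\big|\le B\,E|Z-EZ|^3/\sigma^2\le B. \tag{2.5}$$
Now
$$\Big(\sum_jc_j^2\bar f_{k+j}\Big)^{1/2}\le\Big(\sum_jc_j^2\Big)^{1/2}\bar f_k^{1/2}+\Big(\sum_j|\bar f_{k+j}-\bar f_k|\Big)^{1/2}.$$
Also $A\sum_k\bar f_k^{1/2}\le1$. Since $\|f_i\|\le\|f_{ii}\|$ on the torus, $A\sum_k|\bar f_{k+j}-\bar f_k|\le dLh^*$. Therefore, uniformly over $\mathcal F$,
$$\mathrm{IMAD}\le(2/\pi)^{1/2}\big(V+C\sqrt{h^*}\big)(nA)^{-1/2}+B/(nA). \tag{2.6}$$

We shall also use a crude lower bound, valid for all grids:
$$r_n(h)\gtrsim h^{*2}+\min\{1,(nA)^{-1/2}\}. \tag{2.7}$$
For the first term, take $f=1+\min(1,L/40)\,h_i^2\sin(2\pi x_i/h_i)$. This density is in $\mathcal F$ and has $E\hat f\equiv1$. For the second term we may then assume $A\le2^{-d-1}$. Take $f\equiv1$, so that $w=n\sigma^2\ge2^{-d-1}nA$. From $ES_n^4\le w+3w^2$ and Hölder's inequality, $E|S_n|\ge\frac12\min(w,w^{1/2})$, as required.

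### 2.3. The size of the mixed derivative.

It remains to study (2.4). Let $H_t=e^{t\Delta}$ be the heat semigroup on $\mathbb T^2$.

**Theorem 1.** *The following hold as $N\to\infty$.*

*(i) Uniformly over smooth real functions $g$ on $\mathbb T^2$,*
$$\|H_{1/N^2}\,g_{12}\|\le\{2+o(1)\}\Lambda(N)\,(\|g_{11}\|+\|g_{22}\|).$$

*(ii) There are functions $G=G^N\in C_c^\infty((0,1)^2)$ with $G_{11}\ge-1$, $G_{22}\ge-1$, $\sup|G|\to0$, all third derivatives bounded by $N$, and*
$$\|G_{12}\|\ge\{4-o(1)\}\Lambda(N).$$

*(iii) Let $K_N$ be the least constant such that $\|g_{12}\|\le K_N(\|g_{11}\|+\|g_{22}\|)$ for all trigonometric polynomials on $\mathbb T^2$ of degree at most $N$ in each variable. Then $K_N\sim2\log N/\log\log N$.*

Parts (i) and (ii) are proved in the Appendix, and (iii) is deduced in Section 2.4.

For a function on $\mathbb T^2$ we have $\|g-H_tg\|\le t\|\Delta g\|$, and hence
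$$\|D_1D_2g\|\le h_1h_2\|H_tg_{12}\|+4t\|\Delta g\|.$$
Take $t=h_1h_2$ and apply (i) to two-dimensional sections of $f$. Uniformly over $\mathcal F$, as $h^*\to0$,
$$W_{il}(f)\le\{4+o(1)\}\,L\,h_ih_l\,\Lambda\big((h_ih_l)^{-1/2}\big). \tag{2.8}$$

### 2.4. Unfavourable densities.

Fix $0<\epsilon<\min\{1/6,1/(2L)\}$. Choose a smooth function $\varphi$ of period one, supported modulo one in an interval of length $\epsilon$, with $\int\varphi=0$ and $\int|\varphi''|=(1-\epsilon)L$. Then $|\varphi|\le\epsilon L$, and
$$f^0(x)=1+\varphi(x_1+x_2)$$
belongs to $\mathcal F$.

Divide $\mathbb T^2$ into squares $Q$ with side $\ell\le\epsilon$ and lower left corners $x_Q$. Let $q$ be the step function whose value $q_Q$ on $Q$ is the mean of $f^0_{11}=f^0_{22}$ there. Fix $\ell$ so small that $\|f^0_{11}-q\|\le\epsilon L$. Then $(1-2\epsilon)L\le\|q\|\le(1-\epsilon)L$. Define
$$f^N(x)=f^0(x)+\sum_Qq_Q\,\ell^2\,G^N\big((x-x_Q)/\ell\big),$$
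regarded as constant in $x_3,\dots,x_d$.

Since $\sum q_Q=0$ and $\sup|G^N|\to0$, this is a density for large $N$. For $i=1,2$ we have $f^N_{ii}=(f^0_{ii}-q)+q_Q(1+G_{ii})$ on $Q$. As $1+G_{ii}$ is nonnegative with mean one, $f^N\in\mathcal F$. Furthermore,
$$\|f^N_{12}\|\ge\{4-8\epsilon-o(1)\}L\Lambda(N). \tag{2.9}$$
The third derivatives of $f^N$ are $O(N)$. Both $f^0$ and $f^N$ equal one outside a fixed band of area at most $5\epsilon$.

The ratio $\overline{(D_1D_2f)}_k/(h_1h_2)$ is an average of $f_{12}$ over points within $O(h^*)$ of $x_k$. Choosing
$$N=\{h^*\log(1/h^*)\}^{-1}, \tag{2.10}$$
we obtain, as $h^*\to0$,
$$W_{12}(f^N)\ge\{4-8\epsilon-o(1)\}\,L\,h_1h_2\,\Lambda(1/h^*). \tag{2.11}$$

*Proof of Theorem 1(iii).* Complex polynomials reduce to real ones by averaging the inequality for $\mathrm{Re}(e^{i\theta}g)$ over $\theta$. Bernstein's inequality gives $\|g_{12}-H_tg_{12}\|\le8\pi^2N^2t\|g_{12}\|$. Taking $t=(N\log N)^{-2}$ and using (i) proves the upper bound.

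For the lower bound, take the product Fejér mean of degree $N$ of $f^{N'}$, where $N'=N/\log N$. This does not increase the norms of the pure derivatives. It changes the mixed derivative by $O(N'N^{-1}\log N)=O(1)$. Now use (2.9) and let $\epsilon\to0$. ∎

## 3. The Bivariate Case.

Let $d=2$, $\gamma=\gamma_{12}$ and $\Gamma=\Gamma_{12}$. The four weights are determined by (1.2) and $\gamma$, so $\Gamma=0$ only for the linear blend. Put
$$a_n=\Big(\frac{2}{\pi n}\Big)^{1/2}V,\qquad b_n=\begin{cases}L/4&\text{if }\Gamma=0,\\ \tfrac23L\Gamma\Lambda(n)&\text{if }\Gamma>0.\end{cases}$$
The function $a_nA^{-1/2}+b_nA$ has minimum $3(a_n^2b_n/4)^{1/3}$, attained at $A_n=\{a_n/(2b_n)\}^{2/3}$.

### 3.1. Upper bound.

Use square bins with $A\sim A_n=n^{-1/3+o(1)}$. Then $\Lambda(A^{-1/2})\sim\Lambda(n)/6$. By (2.1), (2.2), (2.6) and (2.8),
$$\sup_{\mathcal F}(\mathrm{IMAD}+\mathrm{IAB})\le\{1+o(1)\}(a_nA^{-1/2}+b_nA). \tag{3.1}$$

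### 3.2. Lower bound.

Consider any grids, square or not, with $r_n(h)\sim\mathcal R_n$. By (3.1) and (2.7),
$$n^{-1/3-o(1)}\le A\le h^{*2}\le n^{-1/3+o(1)}.$$
In particular $\Lambda(1/h^*)\sim\Lambda(n)/6$ and $nA\to\infty$.

Suppose $f=1$ outside a fixed band of area at most $5\epsilon$. For large $n$, the polygon cells whose four histogram cells all miss the band have total area at least $1-6\epsilon$. On them the bias is zero and $\sigma^2=A\sum c_j^2-A^2$. Use (2.5) on these cells and Jensen's inequality on the others. This gives
$$E\|\hat f-f\|\ge\{1-6\epsilon-o(1)\}a_nA^{-1/2}+\mathrm{IAB}. \tag{3.2}$$

Next we bound IAB from below. Taylor expansion about the centre $z$ of a polygon cell, as in Hjort (1986, equation (2.15)), gives
$$\mathrm{bias}_{\rm LB}(x)=\sum_{i=1}^2f_{ii}(z)h_i^2\big\{\tfrac16-\tfrac12(u_i-\tfrac12)^2\big\}+O\big(h^{*3}\sup|\nabla^3f|\big). \tag{3.3}$$
The expression in braces is positive and has integral $\frac18$.

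If $\Gamma=0$, take $f=f^0$. Then
$$\mathrm{IAB}=\tfrac18(1-\epsilon)L(h_1^2+h_2^2)+o(h^{*2})\ge(1-\epsilon)b_nA-o(h^{*2}).$$

If $\Gamma>0$, take $f^N$ with $N$ as in (2.10), so that the remainder in (3.3) is $o(h^{*2})$. Consider also the mirror image $f^N(x_1,-x_2)$. On corresponding cells, at the same $u$, these two densities have the same main term in (3.3) and opposite mixed terms in (2.1). Since $|s+t|+|s-t|\ge2|t|$, one of them has
$$\mathrm{IAB}\ge\Gamma W_{12}(f^N)-o(h^{*2})\ge\{1-2\epsilon-o(1)\}b_nA-o(h^{*2}),$$
by (2.11).

In both cases the term $o(h^{*2})$ is $o(r_n(h))$, by (2.7). Insert these bounds in (3.2), minimize over $A$, and let $\epsilon\to0$. Together with (3.1), this proves the following.

**Theorem 2.** *Let $d=2$, and fix $L>0$ and a rule satisfying (1.2). As $n\to\infty$, the linear blend has*
$$\mathcal R_n\sim\Big(\frac{27\,V^2L}{8\pi n}\Big)^{1/3},$$
*while every other rule has*
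$$\mathcal R_n\sim\Big(\frac{9\,V^2\Gamma L}{\pi}\cdot\frac{\log n}{n\log\log n}\Big)^{1/3}.$$
*These values are attained by square bins with, respectively,*
$$h\sim\Big(\frac{8V^2}{\pi L^2n}\Big)^{1/6}\qquad\text{and}\qquad h\sim\Big(\frac{9V^2}{8\pi L^2\Gamma^2\Lambda(n)^2n}\Big)^{1/6}.$$
*The same statements hold with IMAD + IAB in place of the expected $L_1$ distance.*

**Remark 1.** Cut each polygon cell along its main diagonal and interpolate linearly. Then $\gamma(u)=\min(u_1,u_2)-u_1u_2$ and $\Gamma=\frac1{12}$. The cube of the ratio of this rule's risk to that of the linear blend is asymptotic to $\frac29(V/V_{\rm LB})^2\Lambda(n)$. Here $V_{\rm LB}=\{\frac12+\log(1+\sqrt2)/(2\sqrt2)\}^2$ is the constant computed by Hjort.

## 4. Higher Dimensions.

Associate with a rule the graph on $\{1,\dots,d\}$ whose edges are the pairs with $\Gamma_{il}>0$. Its fractional vertex cover number is
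$$\tau=\min\Big\{\sum_iy_i:\ y_i\ge0,\ \ y_i+y_l\ge1\text{ for each edge }\{i,l\}\Big\}.$$
Write $\Lambda=\Lambda(n)$.

### 4.1. Upper bound.

Take a minimizing $y$, put $s=(\Lambda^\tau/n)^{1/(d+4)}$, and choose $h_i\sim s\Lambda^{-y_i}$. By (2.1)–(2.4) and (2.8),
$$\mathrm{IAB}\lesssim h^{*2}+\Lambda\sum_{\rm edges}h_ih_l\lesssim s^2 .$$
By (2.6), $\mathrm{IMAD}\lesssim(ns^d\Lambda^{-\tau})^{-1/2}=s^2$.

### 4.2. Lower bound.

Take grids with $r=r_n(h)\le2\mathcal R_n$. By (2.7), $h^{*2}\lesssim r$. In view of the upper bound, this implies $\Lambda(1/h^*)\gtrsim\Lambda$.

Suppose $\{1,2\}$ is an edge. The density $f^N$ depends only on $x_1$ and $x_2$, so the sum in (2.1) reduces to the term $S=\{1,2\}$. By (2.2) and (2.11), $h_1h_2\Lambda\lesssim r+h^{*2}\lesssim r$. The same holds for every edge.

For a suitable $C$, the numbers $y_i$ defined by $h_i=(Cr)^{1/2}\Lambda^{-y_i}$ therefore satisfy the constraints defining $\tau$. Hence $A\le(Cr)^{d/2}\Lambda^{-\tau}$. Since $r\to0$, (2.7) also gives $r^2\gtrsim1/(nA)$. It follows that $r^{(d+4)/2}\gtrsim\Lambda^\tau/n$. We have proved:

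**Theorem 3.** *For fixed $d\ge2$, $L>0$ and a rule satisfying (1.2), as $n\to\infty$,*
$$\mathcal R_n\asymp\Big\{\frac1n\Big(\frac{\log n}{\log\log n}\Big)^{\tau}\Big\}^{2/(d+4)} .$$
*In particular, the order $n^{-2/(d+4)}$ is attained if and only if $\sum_jj_ij_lc_j(u)=u_iu_l$ almost everywhere for all $i\ne l$.*

**Remark 2.** For piecewise linear interpolation on any triangulation of the cube by its corners, $\sum_jj_ij_lc_j(u)$ is piecewise linear and cannot equal $u_iu_l$. The graph is then complete and $\tau=d/2$, the largest possible value.

## 5. Discussion.

### 5.1. The choice of weights.

Hjort arrived at the linear blend by solving equations that remove the first order and mixed second order terms from the bias (his Remark 1). Given (1.2), these equations are the condition in Theorem 3. They are thus necessary and sufficient for the usual rate to hold uniformly over $\mathcal F$. In the plane they single out the linear blend. Theorem 2 also shows that his criterion IMAD + IAB, introduced as an upper bound, gives the correct leading constant for $\mathcal R_n$ in two dimensions.

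### 5.2. Concluding remarks.

These are worst-case results, and the unfavourable densities change with $n$. For a fixed $C^\infty$ periodic density, every rule attains the order $n^{-2/(d+4)}$. The factor $\Lambda(n)$ grows slowly and our error terms decay very slowly, so no finite-sample recommendation is intended. For $d\ge3$ we have found the order of the risk but not its constant.

## Appendix

If $m(\xi)$ is the Fourier transform of a finite measure $\mathsf m$ on $\mathbb R^2$, write
$$[m]=\int d|\mathsf m|,\qquad [m]_*=\int(1+|y|)\,d|\mathsf m|(y).$$
Both norms are submultiplicative. Gaussian characteristic functions, degenerate ones included, have $[m]=1$. Measures act on periodic functions by convolution. Until the proof of Theorem 1(ii), constants $C$ are absolute and $M$ is sufficiently large. Put
$$E_M(\xi)=e^{-|\xi|^2/M^2},\qquad \psi(\xi)=E_M(\xi)\big(1-e^{-|\xi|^2}\big).$$

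**Lemma A.1.** *There is a family of at most $2M^2$ triples $(a,b,w)$, with $w\in\mathbb R^2$ and $|w|\le1$, each satisfying*
$$\psi(\xi)\xi_1\xi_2=a(\xi)|\xi|^2+b(\xi)(w_1\xi_1^2+w_2\xi_2^2), \tag{A.1}$$
$$[a]\le1,\qquad[b]\le CM\log^4M,\qquad[a]_*+[b]_*\le M^2 .$$
*For each unit vector $v$, some member has $[b]\,|w\cdot v|\le C/\log M$.*

*Proof.* Let $\eta=(\log M)^{-2}$, and let $p$ range over the multiples of $M^{-2}$ in $[\eta^2,1-\eta^2]$. Put $\alpha=\sqrt p$ and $\beta=\sqrt{1-p}$. Then $\alpha,\beta\ge\eta$ and $\alpha\beta\ge\eta/2$. Each $p$ supplies two triples.

*First kind: $w=(\beta^2,-\alpha^2)$.* Define linear forms $s,t$ by $\xi=s(\alpha,\beta)+t(\alpha,-\beta)$. Their coefficients are at most $1/\eta$ in absolute value. With $\rho=\alpha^2-\beta^2$,
$$\xi_1\xi_2=\alpha\beta(s^2-t^2),\qquad|\xi|^2=s^2+t^2+2\rho st,\qquad w_1\xi_1^2+w_2\xi_2^2=4\alpha^2\beta^2st .$$
Take
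$$a=\alpha\beta E_M\,\big(e^{-t^2}-e^{-s^2}\big),$$
so that $[a]\le2\alpha\beta\le1$. Introduce
$$\kappa(t)=\frac{1-e^{-t^2}}t=\int_0^1te^{-rt^2}dr,\qquad P=\frac{e^{-s^2-t^2}-e^{-|\xi|^2}}{st}=2\int_0^\rho e^{-s^2-t^2-2rst}\,dr .$$
Multiplying out shows that (A.1) holds with
$$b=\frac{E_M}{4\alpha\beta}\Big\{s\kappa(t)(1+e^{-s^2})-t\kappa(s)(1+e^{-t^2})+(s^2-t^2)P-2\rho(e^{-t^2}-e^{-s^2})\Big\}.$$

We have $[sE_M],[tE_M]\le CM/\eta$. Also $[\kappa(s)],[\kappa(t)]\le C\int_0^1r^{-1/2}dr$. Since
$$s^2+t^2+2rst=\tfrac12(1+r)(s+t)^2+\tfrac12(1-r)(s-t)^2,$$
we get $[(s^2-t^2)P]\le C\int_{-1}^1(1-r^2)^{-1/2}dr$. Hence $[b]\le CM/\eta^2$. Passing to $[\cdot]_*$ multiplies the bound for each factor by at most $C/\eta$. Thus $[a]_*+[b]_*\le CM/\eta^4\le M^2$.

*Second kind: $w=(\beta^2,\alpha^2)$.* Take $a=0$ and
$$b=\frac1{\alpha\beta}\int_0^\infty\psi(\xi)\,\alpha\beta\,\xi_1\xi_2\,e^{-r(\beta^2\xi_1^2+\alpha^2\xi_2^2)}\,dr .$$
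The integrand has $[\cdot]$ norm at most $C\min(M^2,r^{-1},\eta^{-2}r^{-2})$. The first bound attaches $\xi_1\xi_2$ to $E_M$, and the second attaches it to the last Gaussian. The third also attaches to that Gaussian the factor $|\xi|^2$ in $1-e^{-|\xi|^2}=|\xi|^2\int_0^1e^{-y|\xi|^2}dy$. The same bounds, multiplied by $C(1+\sqrt r)$, hold for $[\cdot]_*$. Integration gives $[b]\le C\eta^{-1}\log M$ and $[b]_*\le C\eta^{-2}$.

Finally, a unit vector has the form $v=c\,(p_0,\pm(1-p_0))$, with $0\le p_0\le1$ and $|c|\le\sqrt2$. Take the admissible $p$ nearest to $p_0$. If the sign is plus and $2\eta^2\le p_0\le1-2\eta^2$, the first kind gives $|w\cdot v|=|c(p_0-p)|\le2M^{-2}$. In all other cases the second kind gives $|w\cdot v|\le6\eta^2$. Either way the last assertion follows. ∎

For smooth real $g$ on $\mathbb T^2$, write $\mu=(g_{11},g_{22})$ and $\|\mu\|=\int|\mu|$, where $|\cdot|$ is Euclidean length. Note that $\|H_t\mu\|$ is nonincreasing in $t$.

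**Lemma A.2.** *Let $T>0$, $\nu=H_{T/M^2}\mu$ and $\delta=\|\nu\|-\|H_{TM^{12}}\nu\|$. Then $F=H_{2T/M^2}(I-H_T)g_{12}$ satisfies*
$$\|F\|\le\|\Delta g\|+\frac{C\|\mu\|}{\log M}+CM\log^4M\,(\delta\|\mu\|)^{1/2}.$$

*Proof.* For each triple in Lemma A.1, let $\mathsf a,\mathsf b$ be the measures with transforms $a(\sqrt T\xi)$ and $b(\sqrt T\xi)$. By (A.1),
$$F=\mathsf a*(\nu_1+\nu_2)+\mathsf b*(w\cdot\nu).$$
Let $K$ be the Gaussian kernel of $H_{TM^{12}}$. Translation by $y$ changes $K$ by at most $C|y|/(\sqrt TM^6)$ in $L_1(\mathbb R^2)$. Consequently the function
$$\Omega=2\sum_{\rm triples}\Big(\big|K*|\mathsf a|-[a]K\big|+\big|K*|\mathsf b|-[b]K\big|\Big)$$
has integral at most $C/M^2$. At every point, and for every triple,
$$K*|F|\le K*|\nu_1+\nu_2|+[b]\,K*|w\cdot\nu|+\Omega*|\nu| . \tag{A.2}$$

Fix a point $x$. Choose a unit vector $v$ with $v\cdot(K*\nu)(x)=|(K*\nu)(x)|$, and use the triple that Lemma A.1 assigns to $v$. With $v^\perp$ a unit vector orthogonal to $v$,
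$$|w\cdot\nu|\le|w\cdot v|\,|\nu|+|v^\perp\cdot\nu|,\qquad|v^\perp\cdot\nu|^2\le2|\nu|(|\nu|-v\cdot\nu).$$
By the Cauchy–Schwarz inequality, the middle term of (A.2) at $x$ is at most
$$\frac C{\log M}K*|\nu|+CM\log^4M\,(K*|\nu|)^{1/2}\big(K*|\nu|-|K*\nu|\big)^{1/2}.$$
This bound no longer involves the triple. Integrate over $x$ and apply Cauchy–Schwarz again, noting that $K*|\nu|-|K*\nu|$ has integral $\delta$. ∎

**Proof of Theorem 1(i).** For integers $j$, put $t_j=(1+M^2/2)^{-j}$. Apply Lemma A.2 with $T=t_j-t_{j+1}$. Then $2T/M^2=t_{j+1}$ and $F=(H_{t_{j+1}}-H_{t_j})g_{12}$.

Since $T/M^2\ge t_{j+2}$ and $T/M^2+TM^{12}\le t_{j-7}$, the corresponding $\delta_j$ is at most $\|H_{t_{j+2}}\mu\|-\|H_{t_{j-7}}\mu\|$. Hence $\sum_j\delta_j\le9\|\mu\|$. Termwise estimation of the Fourier series gives $\|H_1g_{12}\|\le C\|\mu\|$. Summing over $0\le j<J$,
$$\|H_{t_J}g_{12}\|\le J\|\Delta g\|+C\|\mu\|\Big(1+\frac J{\log M}+\sqrt J\,M\log^4M\Big).$$

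Take $M=(\log N)^{1/2}/(\log\log N)^6$, and let $J$ be the least integer with $t_J\le N^{-2}$. Then $J\sim2\Lambda(N)$, and the last parenthesis is $o(J)$. Further smoothing up to time $N^{-2}$ cannot increase the left side. Both $\|\Delta g\|$ and $\|\mu\|$ are at most $\|g_{11}\|+\|g_{22}\|$, which completes the proof. ∎

**Proof of Theorem 1(ii).** Fix $0<\epsilon\le1/20$. Constants may now depend on $\epsilon$, but on nothing else. For a large integer $k$, put
$$\omega=\sqrt k\log k,\qquad\lambda=\lceil\omega\log k\rceil,\qquad\delta=\omega/\lambda .$$
Then $\delta\to0$, $1/\omega\le\delta$ and $k/\omega^2\to0$.

*The building block.* Choose a smooth $\theta\ge0$ with period one and mean one, vanishing modulo one outside an interval of length $\epsilon^2$. Let $\Theta$ be periodic with $\Theta''=\theta-1$. Choose $\chi\in C_c^\infty((0,1)^2)$ with $0\le\chi\le1-\epsilon^2$, and with $\chi=1-\epsilon^2$ outside a set of area $\epsilon^2$. For a unit vector $e$ whose first coordinate is at least $\frac12$, put
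$$\Phi_e(y)=\omega^{-2}\chi(y)\Theta(\omega\,e\cdot y),\qquad Y_e(y)=\chi(y)\{\theta(\omega\,e\cdot y)-1\}.$$
Uniformly in $e$,
$$\nabla^2\Phi_e=Y_e\,ee^{\top}+O(1/\omega),\qquad|\nabla^3\Phi_e|+|\nabla Y_e|\le C\omega,\qquad\epsilon^2\le1+Y_e\le C . \tag{A.3}$$
For large $k$, moreover, $1+Y_e=\epsilon^2$ outside a subset of the unit square of area at most $3\epsilon^2$.

*The construction.* Regard the unit square as a probability space. Let $E_j$ denote averaging over the grid squares of side $\lambda^{-j}$, which form generation $j$. We build $G$ as a sum of terms, one for each generation, and write $Z_j$ for the Hessian of term $j$. Given the earlier terms, put
$$U_j=I+\sum_{i<j}E_jZ_i,\qquad R_j=\tfrac12\operatorname{tr}U_j,\qquad p_j=(U_j)_{11}/(2R_j).$$
Let $\sigma$ be the first $j$ at which $|p_j-\frac12|>\epsilon$ or $j=k$. We show below that $R_j>0$ for $j\le\sigma$, so this is well defined.

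On a square $Q$ of generation $j$ where $j<\sigma$, term $j$ is
$$2R_j\lambda^{-2j}\,\Phi_{e_j}\big(\lambda^j(x-x_Q)\big),\qquad e_j=\big(\sqrt{p_j},\,(-1)^j\sqrt{1-p_j}\big).$$
On the remaining squares it is zero. Write $Y_j$ for the correspondingly rescaled $Y_{e_j}$. On $\{j<\sigma\}$,
$$Z_j=2R_j\{Y_je_je_j^\top+O(1/\omega)\}. \tag{A.4}$$
Compact support gives $E_jZ_j=0$. Hence $U_j$ is a martingale, and $R_{j\wedge\sigma}$ has mean one.

*One step.* We claim that on $\{j<\sigma\}$, with constants independent of $j$,
$$R_{j+1}=R_j\{1+Y_j+O(\delta)\},\qquad|p_{j+1}-p_j|\le C/\omega . \tag{A.5}$$
Assume inductively that $R_{i+1}\ge\frac12\epsilon^2R_i>0$ for $i<j$. We have
$$U_{j+1}-U_j=E_{j+1}Z_j+\sum_{i<j}(E_{j+1}-E_j)Z_i .$$
By (A.3), the oscillation of $Z_i$ over a square of generation $j>i$ is at most
$$CR_i\,\omega\lambda^{i-j}\le CR_j\,\omega\,\{2/(\epsilon^2\lambda)\}^{j-i}. \tag{A.6}$$
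The indices $i\le j-2$ therefore contribute $O(R_j\omega/\lambda^2)=O(R_j/\omega)$ in total. Using (A.4) for the last two indices,
$$U_{j+1}-U_j=2R_j\,y\,e_je_j^\top+2R_{j-1}\,y'\,e_{j-1}e_{j-1}^\top+O(R_j/\omega). \tag{A.7}$$
Here $y=E_{j+1}Y_j=Y_j+O(\delta)$ and $y'=(E_{j+1}-E_j)Y_{j-1}=O(\delta)$. The second term is absent when $j=0$.

Taking traces proves the first part of (A.5). For large $k$ this renews the inductive assumption, because $1+Y_j\ge\epsilon^2$.

Next apply the functional $U\mapsto U_{11}-p_j\operatorname{tr}U$ to (A.7). It vanishes on $U_j$ and on $e_je_j^\top$, and equals $p_{j-1}-p_j$ on $e_{j-1}e_{j-1}^\top$. Dividing by $2R_{j+1}$,
$$|p_{j+1}-p_j|\le C\delta\,|p_j-p_{j-1}|+C/\omega .$$
As $C\delta\le\frac12$ for large $k$, the second part of (A.5) follows.

*The pure derivatives.* The bound (A.6) also holds with $j=\sigma$. It gives $I+\nabla^2G=U_\sigma+O(\delta R_\sigma)$ at every point. Since $|p_\sigma-\frac12|\le\epsilon+C/\omega$, both diagonal entries of $U_\sigma$ are at least $R_\sigma/2$. Thus $G_{11},G_{22}\ge-1$ for large $k$.

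Also $R_j\le C^j$ for $j\le\sigma$. Hence $\sup|G|=O(\omega^{-2})$, and the third derivatives of $G$ are bounded by $(C\lambda)^k$.

*Stopping loses little mass.* Both $R_j$ and $R_jp_j$ are martingales up to time $\sigma$. So $E_j\{R_{j+1}(p_{j+1}-p_j)\}=0$ on $\{j<\sigma\}$. Expanding the square at each step,
$$E\{R_\sigma(p_\sigma-\tfrac12)^2\}=\sum_{j<k}E\{R_{j+1}(p_{j+1}-p_j)^2;\ j<\sigma\}\le Ck/\omega^2\to0 .$$
It follows that $E(R_\sigma;\ \sigma<k)\to0$. Put $B_j=R_j1\{j<\sigma\}$. By optional stopping, uniformly for $j<k$,
$$1-o(1)\le EB_j\le1 . \tag{A.8}$$

*The mixed derivative.* On $\{j<\sigma\}$ we have $1-4\epsilon^2\le2\sqrt{p_j(1-p_j)}\le1$. By (A.4) and (A.5), $G_{12}$ differs in $L_1$ by at most $\{8\epsilon^2+o(1)\}k$ from
$$\sum_{j<\sigma}(-1)^j(R_{j+1}-R_j)=1-(-1)^\sigma R_\sigma-2\sum_{j<k}(-1)^jB_j . \tag{A.9}$$

On a square where $j<\sigma$, the ratio $R_{j+1}/R_j$ has mean one. It is at most $2\epsilon^2$ outside a set of relative area $3\epsilon^2$. By Cauchy–Schwarz, its square root has mean at most $(\sqrt2+\sqrt3)\epsilon\le4\epsilon$. Hence $E_j\sqrt{B_{j+1}}\le4\epsilon\sqrt{B_j}$, and
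$$E\sqrt{B_iB_j}\le(4\epsilon)^{j-i},\qquad i<j .$$
Separating the largest summand from the rest shows that
$$\Big|\sum_j(-1)^jB_j\Big|\ge\sum_jB_j-2\sum_{i<j}\sqrt{B_iB_j}.$$
By (A.8), the right side has expectation at least $\{1-10\epsilon-o(1)\}k$. With (A.9), this gives $\|G_{12}\|\ge(2-21\epsilon)k$ for large $k$.

Finally take $k=\lfloor(2-\epsilon)\Lambda(N)\rfloor$. Since $\log(C\lambda)\sim\frac12\log k\sim\frac12\log\log N$, we have $(C\lambda)^k=N^{1-\epsilon/2+o(1)}\le N$ for large $N$. Letting $\epsilon$ decrease sufficiently slowly with $N$ proves (ii). ∎
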